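# The Exact Limit of Data Augmentation for Causal Partial Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial identification (PI) bounds a causal effect that the data do not determine. Akbar et al. (2026) showed that when the effect has a known symmetry, running a bounded-confounding solver on augmented data multiplies the mean squared width of its bounds by an observable factor $\Omega$. We determine how small $\Omega$ can be. Take any group and any linear class with $k$ non-constant dimensions that the group preserves. The infimum of $\Omega$ over all data distributions and all augmentations is exactly $(N-1)/k$. Here $N$ is the least number of orbits that determine those functions in the class which are bounded along orbits. The lower bound allows input-dependent augmentations and rests on a sharp column-selection inequality. In a simple example, no augmentation removes 3% of the mean squared width, while imposing the symmetry as a constraint removes over 97%. For compact groups, uniform augmentation never gives $\Omega<1$. Applying it to half of the data comes within a square root of the optimum, and no data-oblivious rule does better in general. Choosing a separate augmentation for each query lowers $N$ by at most a logarithmic factor, which is also tight.

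## 1 Introduction

Under hidden confounding, observational data support an interval of causal effects, and background knowledge is needed to make that interval short. Akbar et al. (2026) proposed using known symmetries of the effect, in two ways. One adds invariance to the solver as a shape constraint. The other leaves the solver alone and feeds it the output of data augmentation (DA). For the second route, under the partial-$r^2$ model (Cinelli & Hazlett, 2020), they computed the ratio $\Omega$ of mean squared interval widths after and before DA.

Their formula evaluates a given augmentation. It leaves open how much a better one could achieve. An analyst may weight the transformations unevenly, let them depend on the input, or redesign them for each query. If such choices could always match the shape constraint, there would be no need to modify a solver. We show that they cannot, and that their limit is set by an integer.

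**Contributions.** We compute the infimum of $\Omega$ for every group, compact or not (§3). The resulting gap to the shape constraint persists under any budget that retains the constrained set, and a version of it holds when the transformation serves as an instrument. We then give tight bounds on the value of adapting DA to the data and to the query (§4). Examples are in §5 and all proofs are in the appendix.

## 2 Preliminaries

### 2.1 Partial identification under bounded confounding

Let $Y=h_\star(X)+U+\xi$ be a centered outcome. The treatment $X\sim p$ lies in a measurable space $\mathcal X$, the hidden confounder $U$ is centered, and $\xi$ is centered independent noise. The target $h_\star$ belongs to a linear space $\mathcal H$ of measurable functions that contains the constants and has dimension $k+1\ge2$. Call $p$ *regular* if $0<\mathbb E h(X)^2<\infty$ for every nonzero $h\in\mathcal H$. Like Akbar et al., we assume that $h_{\rm erm}=\mathbb E[Y\mid X=\cdot\,]$ lies in $\mathcal H$.

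Let $\sigma^2>0$ be the residual variance and $\gamma>0$ the confounding budget. The solver returns the ball (Akbar et al., 2026, Lem. 2)
$$
\mathcal H_{\rm pi}=\{h\in\mathcal H:\ \mathbb Eh(X)=0,\ \|h-h_{\rm erm}\|^2_{L_2(X)}\le\sigma^2\gamma\}.
$$
A convex set $\mathcal A\subseteq\mathcal H$ gives an interval $\mathcal A(x)=\{h(x):h\in\mathcal A\}$ at each query $x$. Its *mean squared width* is $\mathrm{MSW}(\mathcal A)=\mathbb E|\mathcal A(X)|^2$.

### 2.2 Symmetries and augmentation

A group $G$ with identity $e$ acts on $\mathcal X$ by measurable maps. A space of functions is *stable* if it is closed under $h\mapsto h\circ g$ for all $g\in G$.

**Assumption 1.** $\mathcal H$ is stable and $h_\star$ is $G$-invariant.

Polynomials of bounded degree, for instance, are stable under any affine action. The invariant functions form a subspace $\mathcal H_{\rm inv}$, whose dimension we write as $k_{\rm inv}+1$. The shape constraint returns $\mathcal H_{\rm pi}\cap\mathcal H_{\rm inv}$. This is a ball of dimension $k_{\rm inv}$ when nonempty, and its MSW is at most $k_{\rm inv}/k$ times the baseline.

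An *augmentation* is a random $T\in G$ such that $\tilde X=TX$ has a regular law. Its distribution may depend on $X$, but given $X$ it is independent of $(U,\xi)$. Running the solver on $(\tilde X,Y)$ with budget $\tilde\gamma$ gives
$$
\tilde{\mathcal H}_{\rm pi}=\{h\in\mathcal H:\ \mathbb Eh(\tilde X)=0,\ \|h-\tilde h_{\rm erm}\|^2_{L_2(\tilde X)}\le\tilde\sigma^2\tilde\gamma\},
$$
where $\tilde h_{\rm erm}$ and $\tilde\sigma^2$ are the least-squares fit and its risk. We have $\rho:=\tilde\sigma^2/\sigma^2\ge1$. Akbar et al. use either the *inherited* budget $\tilde\gamma=\gamma$ or the *re-calibrated* budget $\tilde\gamma=\gamma/\rho$. For $T$ independent of $X$, their *$T$-as-IV* method further imposes an upper bound on $\operatorname{Var}(\mathbb E[Y-h(\tilde X)\mid T])$.

If $h_{\rm erm}$ is invariant, then $\tilde h_{\rm erm}=h_{\rm erm}$ and $\rho=1$ for every augmentation.

### 2.3 Width as leverage

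For a subspace $V\subseteq\mathcal H$ with an $L_2(\tilde X)$-orthonormal basis $(f_i)$, define the leverage and its mean by
$$
\ell^V_T(x)=\sum_i f_i(x)^2=\max\{h(x)^2:h\in V,\ \mathbb Eh(\tilde X)^2\le1\},\qquad L^V(p,T)=\mathbb E\,\ell_T^V(X).
$$
Both increase with $V$, and we drop the superscript when $V=\mathcal H$. If $M,\tilde M$ are the second-moment matrices of any basis of $V$ under $X,\tilde X$, then $L^V=\operatorname{tr}(\tilde M^{-1}M)$.

Taking the constant $1$ as a basis element shows that $\tilde{\mathcal H}_{\rm pi}(x)$ has squared half-width $\tilde\sigma^2\tilde\gamma(\ell_T(x)-1)$. Therefore
$$
\Omega:=\frac{\mathrm{MSW}(\tilde{\mathcal H}_{\rm pi})}{\mathrm{MSW}(\mathcal H_{\rm pi})}=\frac{\rho\tilde\gamma}{\gamma}\cdot\frac{L(p,T)-1}{k}.\tag{1}
$$
This is the identity in Prop. 2 of Akbar et al., who write $L-1$ as $\operatorname{tr}\mathcal K+D_{\mathcal B}^2$. The first factor is $\rho$ for the inherited budget and $1$ for the re-calibrated one.

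## 3 The Limit of Augmentation

Let $\mathcal H_b$ consist of the functions in $\mathcal H$ that are bounded on each orbit $Gx$. It is a stable subspace containing $\mathcal H_{\rm inv}$. It equals $\mathcal H$ when $G$ is compact and acts continuously on $\mathcal H$.

For a stable $V\subseteq\mathcal H_b$, the *orbit count* $N(V)$ is the least number of orbits whose union is not contained in the zero set of any nonzero $h\in V$. Put $N=N(\mathcal H_b)$. Thus $N$ is the size of the smallest dataset whose full augmentation makes least squares over $\mathcal H_b$ well posed. An orbit imposes one linear condition on invariant functions, so
$$
k_{\rm inv}+1\le N\le\dim\mathcal H_b.
$$

**Theorem 1 (optimal sharpening with DA).** *Under Asm. 1:*

*(A) For every regular $p$, every augmentation $T$ and every stable $V\subseteq\mathcal H_b$, we have $L^V(p,T)\ge N(V)$. In particular, $L(p,T)\ge N$.*

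*(B) For every $\eta>0$, there are a regular $p$ and an augmentation $T$ with $L(p,T)\le N+\eta$. Both are finitely supported, $T$ is independent of $X$, and $\Pr(T=e)>0$.*

*Consequently, for either budget, the infimum over data distributions and augmentations is*
$$
\boxed{\ \inf\Omega=\frac{N-1}{k}.\ }
$$

The atom at $e$ ensures the absolute continuity that Akbar et al. assume, so the limit is approached within their setting. Three lemmas explain why the answer is an orbit count.

**Conservation.** Within $\mathcal H_b$, DA can only move second moment from one direction to another.

**Lemma 1 (conserved second moments).** *For regular $p$, there is a $G$-invariant inner product on $\mathcal H_b$ with the following property. If $W\subseteq\mathcal H_b$ is stable and has orthonormal basis $(w_i)$, then $\kappa_W=\sum_iw_i^2$ is an invariant function, and for every augmentation*
$$
\mathbb E\kappa_W(X)=\mathbb E\kappa_W(\tilde X)=\dim W.
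$$

So every nonzero stable subspace of $\mathcal H_b$ contains a nonzero function whose second moment DA fails to inflate.

**Selection.** A small mean leverage forces DA to inflate every nonzero function that vanishes at a few well-chosen points.

**Lemma 2 (sharp point selection).** *Let $v:\mathcal X\to\mathbb R^m$ be measurable, with $A=\mathbb E\,v(X)v(X)^\top$ finite. For each integer $r\ge0$ there are at most $r$ points $x_j$ such that*
$$
u^\top Au\le\frac{\operatorname{tr}A}{r+1}\|u\|^2\qquad\text{whenever }u\perp v(x_j)\text{ for all }j.
$$

The functions that vanish on the orbits of these points form a stable subspace. If $L<r+1$, the two lemmas force that subspace to be zero, so $N\le r$. The exact constant in Lem. 2 is what makes the lower and upper bounds meet.

**Unbounded directions.** The rest of $\mathcal H$ can be removed at negligible cost.

**Lemma 3 (removing unbounded directions).** *Let $T$ be an augmentation for a regular $p$, and let $0<t<1$. There are finitely supported laws $\mu_j$ on $G$ with the following property. If $T_j$ follows $T$ with probability $1-t$, and is otherwise an independent draw from $\mu_j$, then*
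$$
\liminf_j L(p,T_j)\le L^{\mathcal H_b}(p,T)/(1-t).
$$

**Other budgets and instruments.** Let $\nu$ be the least number of linear functionals $\lambda_j$ on $\mathcal H_b$ such that $\lambda_j(h\circ g)=0$ for all $j,g$ implies $h=0$. Point evaluations are functionals, so $\nu\le N$.

**Corollary 1 (gap to the shape constraint).** *Suppose $\mathcal A_\star=\mathcal H_{\rm pi}\cap\mathcal H_{\rm inv}$ has positive MSW.*

*(A) Every post-DA ball containing $\mathcal A_\star$, whatever its budget, has MSW at least $\frac{N-1}{k_{\rm inv}}\mathrm{MSW}(\mathcal A_\star)$.*

*(B) Every $T$-as-IV set containing $\mathcal A_\star$, whatever its budgets, has MSW at least $\frac{\nu-1}{k_{\rm inv}}\mathrm{MSW}(\mathcal A_\star)$.*

Containing $\mathcal A_\star$ means retaining every function that the sensitivity model and the symmetry allow. Akbar et al. confine $T$-as-IV to invariant functions by assuming that $T$ is complete (their Asm. 5). The proof of (B) shows that this assumption fails for every regular $p$ when $\nu-1>k_{\rm inv}$.

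## 4 The Value of Adapting the Augmentation

### 4.1 Adapting to the data

Theorem 1(B) uses favorable data. For a fixed $p$, write $L_{\rm opt}(p)=\inf_TL(p,T)$. In this subsection $G$ is compact, and it acts jointly measurably on $\mathcal X$ and continuously on $\mathcal H$.

*Haar* augmentation draws $T$ uniformly from $G$. *Lazy* augmentation does so with probability $1/2$ and otherwise sets $T=e$. Let $\bar M$ be the second-moment matrix under Haar augmentation, let $s_0,\dots,s_k$ be the eigenvalues of $\bar M^{-1}M$, and define the observable quantity
$$
a(p)=\frac1{k+1}\sum_{i=0}^k\sqrt{s_i}.
$$

**Theorem 2 (data-oblivious DA).**

*(A) For every regular $p$, Haar augmentation has $L=k+1$. Hence $\Omega=\rho$ with the inherited budget, and $\Omega=1$ with the re-calibrated one.*

*(B) For every regular $p$,*
$$
a(p)^2\le\frac{L_{\rm opt}(p)}{k+1}\le\frac{L(p,{\rm lazy})}{k+1}\le a(p)\le1,
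$$
*and $a(p)=1$ if and only if $M=\bar M$. In particular, $L(p,{\rm lazy})\le\sqrt{(k+1)L_{\rm opt}(p)}$.*

*(C) Let $G=O(k)$, let $\mathcal H$ be the affine functions on $\mathbb R^k$, and let $m$ be an integer with $\sqrt k\le m\le k-1$. For every fixed law of $T$, drawn independently of $X$, some regular Gaussian $p$ satisfies*
$$
L_{\rm opt}(p)\le\frac{13m^2}{k},\qquad L(p,T)\ge\frac m3\ge\frac1{11}\sqrt{kL_{\rm opt}(p)}.
$$

Thus, with re-calibration, lazy augmentation sharpens the average bound whenever any augmentation does, and uniform augmentation never does. Part (C) shows that the square root in (B) cannot be avoided without looking at the data.

### 4.2 Adapting to the query

An analyst may choose a different augmentation for each query. The relevant quantity is then
$$
L_{\rm qry}(p)=\mathbb E\,\inf_T\ell_T(X),
$$
with the infimum taken separately at each point. The shortest re-calibrated intervals have MSW ratio $(L_{\rm qry}-1)/k$. When $h_{\rm erm}$ is invariant, the intervals at a query are concentric. This ratio then also describes their intersection over *all* augmentations, including the baseline.

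Let $D\le\min(|G|,k+1)$ be the largest dimension of the restriction of $\mathcal H_b$ to one orbit.

**Theorem 3 (query-specific DA).**

*(A) For every group and every regular $p$, we have $L_{\rm qry}(p)\ge N/(1+\ln D)$.*

*(B) For each integer $q\ge2$, there is an instance with a finite group, $k=2^q-1$ and $N=q$, in which some regular $p$ has $L_{\rm qry}(p)\le11$.*

Part (B) also shows that Thm. 1 cannot be proved by bounding each interval separately.

## 5 Examples

**A sign flip.** Let $G=\{\pm I\}$ act on $\mathbb R^d$, and let $\mathcal H$ be the polynomials of degree at most three. Its odd and even parts have dimensions
$$
m_-=d+\tbinom{d+2}3,\qquad m_+=1+\tbinom{d+1}2\le m_-.
$$
Each functional imposes one condition on the odd part, and $m_-$ generic orbits determine both parts. Hence $\nu=N=m_-$, and
$$
\inf\Omega=1-\frac{3+o(1)}d,\qquad \frac{k_{\rm inv}}k=\frac{3+o(1)}d.
$$
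At $d=100$, every augmentation of every regular distribution has $\Omega>0.97$, while the shape constraint achieves a ratio below $0.03$. Corollary 1 gives a gap of at least $34$, even with $T$-as-IV.

**Point clouds.** Let $O(3)$ act on $q$ points $x_1,\dots,x_q\in\mathbb R^3$, again with polynomials of degree at most three. Then $k\sim9q^3/2$. Consider the $3q^2(q+1)/2$ functions $\langle x_i,x_j\rangle(x_l)_c$ with $i\le j$ and $c\in\{1,2,3\}$. They are linearly independent, since for $b\ne c$ the monomial $(x_i)_b(x_j)_b(x_l)_c$ occurs in only one of them.

On an orbit, these functions are linear in the nine entries of $g$. So $N\ge q^2(q+1)/6$ and $\Omega\ge1/27-o(1)$. Invariant polynomials are even, so $k_{\rm inv}/k=O(1/q)$.

**Translations.** The simulation, optical-device and cigarette experiments of Akbar et al. use polynomial features, after a logarithm in the last case. Their groups contain all translations along a subspace. A polynomial bounded along that subspace is constant along it. For the optical device it is then a function of the pixel sum, so flips and rotations preserve it too.

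Thus $\mathcal H_b=\mathcal H_{\rm inv}$ in all three cases. By Lem. 3, the re-calibrated $\Omega$ can approach $k_{\rm inv}/k$ for *every* regular $p$. These experiments lie in the most favorable case of Thm. 1.

**Set cover.** Let $\mathcal S$ be a family of sets covering $\{1,\dots,k\}$. Let $\mathcal X$ consist of the vectors in $\{0,\pm1\}^k$ whose support belongs to $\mathcal S$. Take coordinate sign changes as $G$ and affine functions as $\mathcal H$.

The function $\theta_0+\theta^\top x$ vanishes on the orbit with support $S$ exactly when $\theta_0=0$ and $\theta_S=0$. So $N$ is the minimum size of a cover from $\mathcal S$, and computing $\inf\Omega$ from $\mathcal S$ is NP-hard (Karp, 1972). The representation of $G$ on $\mathcal H$ is the same for all $\mathcal S$. Hence no formula in terms of that representation alone can give the limit.

## 6 Discussion

**Limitations.** Our results concern population bounds for the partial-$r^2$ solver with a finite-dimensional stable class. Pre-processing must keep each row on its orbit and preserve its label and weight. If $\mathcal H$ is not stable, Thm. 1(A) still applies to its stable subspaces of orbit-bounded functions, but it need not be tight. When intervals have different centers, Thm. 3 bounds the shortest one, and their intersection may be shorter. We do not claim that Cor. 1(B) is always tight.

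**Related work.** The model, the identity (1) and the $T$-as-IV method are due to Akbar et al. (2026). Their Prop. 3 orders the identified sets under Haar augmentation and completeness. They do not optimize $\Omega$, and we know of no earlier lower bound beyond the immediate $k_{\rm inv}/k$.

Chen et al. (2020) study variance reduction by DA. Tahmasebi et al. (2026) determine how many group elements suffice for invariant estimation rates under an invariant measure. Lawrence et al. (2025) study regression when the covariates are not symmetric. These works concern sampling error, whereas the widths here persist with infinite data. Sample-size thresholds for symmetric covariance estimation (Soloveychik et al., 2016) are related to the orbit count.

Minimizing $L$ is a marginally restricted design problem in the sense of Cook & Thibodeau (1980), with the law of the orbit fixed. Group averaging is classical in that field (Giovagnoli et al., 1987).

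Lemma 2 builds on the column-selection theorem of Cai et al. (2024), which uses the interlacing families of Marcus et al. (2015). We bound the root in their theorem by adapting an extremal argument of Hoeffding (1956). Weaker constants can be obtained by iterating stable-rank sparsification (Friedland & Youssef, 2019). The last step of Thm. 3(A) is the greedy covering argument of Lovász (1975) and Wolsey (1982), and Thm. 3(B) uses the standard integrality-gap instance for set cover.

**Conclusion.** The orbit count gives the best sharpening that DA can deliver, and it depends on neither the data nor the augmentation. When it far exceeds the invariant dimension, tuning the augmentation cannot substitute for the shape constraint.

## References

- U. Akbar, Z. Zaidi, N. Kilbertus, K. Muandet, B. Dai. Symmetry-informed causal partial identification. arXiv:2610.09230, 2026.
- J.-F. Cai, Z. Xu, Z. Xu. Interlacing polynomial method for the column subset selection problem. *IMRN*, 2024. Numbering follows arXiv:2303.07984.
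- S. Chen, E. Dobriban, J. H. Lee. A group-theoretic framework for data augmentation. *JMLR*, 2020.
- C. Cinelli, C. Hazlett. Making sense of sensitivity: extending omitted variable bias. *JRSS B*, 2020.
- R. D. Cook, L. A. Thibodeau. Marginally restricted D-optimal designs. *JASA*, 1980.
- O. Friedland, P. Youssef. Approximating matrices and convex bodies. *IMRN*, 2019.
- A. Giovagnoli, F. Pukelsheim, H. P. Wynn. Group invariant orderings and experimental designs. *J. Statist. Plann. Inference*, 1987.
- W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1956.
- R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
- H. Lawrence, E. Hofgard, V. Portilheiro, Y. Chen, T. Smidt, R. Walters. To augment or not to augment? Diagnosing distributional symmetry breaking. arXiv:2510.01349, 2025.
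- L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.*, 1975.
- A. Marcus, D. Spielman, N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 2015.
- I. Soloveychik, D. Trushin, A. Wiesel. Group symmetric robust covariance estimation. *IEEE Trans. Signal Process.*, 2016.
- B. Tahmasebi, M. Weber, S. Jegelka. Data augmentation: a Fourier analysis perspective. arXiv:2606.24418, 2026.
- L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 1982.

## Appendix A: Proofs

**Technical preliminaries.** Point evaluations span the dual of $\mathcal H$. So there is a finite set on which no nonzero $h\in\mathcal H$ vanishes identically. The uniform law on this set is regular, and the maximum of $|h|$ over it is a norm. It follows that $h\in\mathcal H_b$ if and only if $\{h\circ g:g\in G\}$ is bounded in $\mathcal H$.

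We also use $(B^{-1})_{ii}\ge1/B_{ii}$ for positive-definite $B$. The lemmas are proved in A.5–A.7 without using the theorems.

### A.1 Proof of Thm. 1: Optimal sharpening with DA

For (A), we combine selection with conservation. For (B), we concentrate the data on $N$ points and augment rarely.

**Part (A).** Assume $V\neq0$. Let $v=(f_1,\dots,f_m)$ be an $L_2(\tilde X)$-orthonormal basis of $V$. Put $A=\mathbb E\,v(X)v(X)^\top$, so that $\operatorname{tr}A=L^V(p,T)$.

Apply Lem. 2 with $r=N(V)-1$. Let $W$ consist of the functions in $V$ that vanish on the orbits of all the selected points. This space is stable, and it is nonzero by the definition of $N(V)$.

By Lem. 1, some basis $(w_i)$ of $W$ satisfies $\sum_i\mathbb Ew_i(X)^2=\sum_i\mathbb Ew_i(\tilde X)^2$. Hence one of its elements $h$ has $\mathbb Eh(\tilde X)^2\le\mathbb Eh(X)^2$. Write $h=u^\top v$ with $u\ne0$. Since $h$ vanishes at the selected points, Lem. 2 gives
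$$
\|u\|^2=\mathbb Eh(\tilde X)^2\le\mathbb Eh(X)^2=u^\top Au\le\frac{L^V(p,T)}{N(V)}\|u\|^2.
$$

**Part (B).** Choose $x_1,\dots,x_N$ whose orbits determine $\mathcal H_b$. By finite dimensionality, there is a finite $F\subseteq G$ such that the points $gx_i$ with $g\in F$ already do so.

Let $p_0$ be uniform on the $x_i$, let $p_1$ be a finitely supported regular law, and put $p_\delta=(1-\delta)p_0+\delta p_1$. Independently of $X$, let $T=e$ with probability $1-t$, and otherwise draw $T$ uniformly from $F$.

Let $M_\delta,\tilde M_\delta$ be the second-moment matrices of a fixed basis of $\mathcal H_b$. Then
$$
\tilde M_0\succ0,\qquad\tilde M_0\succeq(1-t)M_0,\qquad\operatorname{rank}M_0\le N.
$$
Thus $\tilde M_0^{-1}M_0$ has at most $N$ nonzero eigenvalues, each at most $1/(1-t)$. By continuity,
$$
\lim_{\delta\downarrow0}L^{\mathcal H_b}(p_\delta,T)\le N/(1-t).
$$
Choose $t$ and then $\delta>0$ so that $L^{\mathcal H_b}(p_\delta,T)/(1-t)<N+\eta$. Lemma 3 now supplies the required augmentation.

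**The infimum.** Equation (1), part (A) and $\rho\ge1$ give $\Omega\ge(N-1)/k$. For the converse, use (B) with any outcome whose regression function is invariant, so that $\rho=1$. ∎

### A.2 Proof of Thm. 2: Data-oblivious DA

We diagonalize $M$ against $\bar M$ for (A) and (B), and rotate a fixed spectrum at random for (C).

**Parts (A) and (B).** For $h\ne0$, the map $g\mapsto\mathbb Eh(gX)^2$ is positive and continuous, so the Haar-augmented law is regular. Its $L_2$ inner product is the one in Lem. 1 (see A.5). Choose a basis in which $\bar M=I$ and $M=\operatorname{diag}(s_i)$. Lemma 1 with $W=\mathcal H$ gives
$$
\sum_is_i=\operatorname{tr}\tilde M=k+1
$$
for every augmentation. Haar augmentation has $L=\sum_is_i$, which proves (A). For any $T$, Cauchy–Schwarz gives
$$
L(p,T)\ge\sum_i\frac{s_i}{\tilde M_{ii}}\ge\frac{(\sum_i\sqrt{s_i})^2}{\operatorname{tr}\tilde M}=(k+1)a(p)^2.
$$
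Lazy augmentation has $\tilde M=(I+M)/2$, so
$$
L(p,{\rm lazy})=\sum_i\frac{2s_i}{1+s_i}\le\sum_i\sqrt{s_i}=(k+1)a(p).
$$
Since the $s_i$ average to one, $a(p)\le1$, with equality exactly when they all equal one.

**Part (C).** Put $\Sigma=\operatorname{diag}(k,\ I_m,\ k^{-1}I_{k-m-1})$ and $p_Q=\mathcal N(0,Q\Sigma Q^\top)$ for $Q\in O(k)$. Conjugating augmentations shows that $L_{\rm opt}(p_Q)$ does not depend on $Q$.

For $Q=I$, mix three augmentations equally: the identity, Haar measure on the orthogonal group of the first $m+1$ coordinates, and Haar measure on $O(k)$. The augmented vector is centered and has diagonal covariance. Its variances in the three blocks are at least
$$
\frac k3,\qquad\frac{k+m}{3(m+1)}\ge\frac k{6m},\qquad\frac13.
$$
Hence $L_{\rm opt}\le1+3+6m^2/k+3\le13m^2/k$.

Now fix the law of $T$, draw $Q$ independently from Haar measure, and put $R=Q^\top TQ$. In the coordinates $Q^\top x$, the augmented covariance is $\tilde\Sigma_Q=\mathbb E_T[R\Sigma R^\top]$.

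The law of $R$ is invariant under conjugation by permutation matrices, and its rows are unit vectors. Therefore $\mathbb ER_{i1}^2\le1/(k-1)$ for $i\ne1$, and
$$
\mathbb E_Q(\tilde\Sigma_Q)_{ii}\le\frac k{k-1}+1\le3.
$$
By Jensen's inequality,
$$
\mathbb E_QL(p_Q,T)\ge\sum_{i=2}^{m+1}\mathbb E_Q\frac1{(\tilde\Sigma_Q)_{ii}}\ge\frac m3.
$$
Some $Q$ attains at least this value. The last inequality in (C) follows from $3\sqrt{13}<11$. ∎

### A.3 Proof of Thm. 3: Query-specific DA

We show that one orbit removes a $1/L_{\rm qry}$ fraction of any stable subspace, and then choose orbits greedily. The function $\inf_T\ell_T$ is measurable, since it is upper semicontinuous in the vector of basis values.

**Part (A).** Write $\lambda=L_{\rm qry}(p)$ and use the inner product of Lem. 1. Fix a nonzero stable $W\subseteq\mathcal H_b$. Let $W_x$ be its subspace of functions vanishing on $Gx$, and let $W'_x$ be the orthogonal complement of $W_x$ in $W$. Both are stable. Put $d_W(x)=\dim W'_x\le D$.

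Every $h$ satisfies $h(x)^2\le\ell_T(x)\,\mathbb Eh(\tilde X)^2$. Summing over an orthonormal basis of $W'_x$, with $x$ fixed, gives
$$
\kappa_W(x)=\kappa_{W'_x}(x)\le\ell_T(x)\,\mathbb E\kappa_{W'_x}(\tilde X)=\ell_T(x)\,d_W(x).
$$
Take the infimum over $T$ and average over $x\sim p$. Lemma 1 yields
$$
\dim W\le\lambda\max_xd_W(x).\tag{2}
$$
In particular, $\dim\mathcal H_b\le\lambda D$.

Start from $W=\mathcal H_b$ and repeatedly replace $W$ by $W_x$ for a maximizing $x$, until $W=0$. This takes at least $N$ steps. By (2), a step from dimension $w$ removes $\delta\ge\max(1,w/\lambda)$ dimensions, so $\int_{w-\delta}^w\min(1,\lambda/u)\,du\ge1$. Summing over the steps,
$$
N\le\int_0^{\lambda D}\min(1,\lambda/u)\,du=\lambda(1+\ln D).
$$

**Part (B).** Use the set-cover example of §5. Index the coordinates by nonzero $i\in\mathbb F_2^q$, and take the sets $S_z=\{i:\langle i,z\rangle=1\}$ for nonzero $z$. A subfamily covers exactly when its indices span $\mathbb F_2^q$. Thus $N=q$.

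Let $p_0$ be uniform on the indicator vectors $\mathbf 1_{S_z}$. Under $p_0$, each coordinate has mean $c=2^{q-1}/(2^q-1)\in(1/2,1)$. Put
$$
p=(1-\delta)p_0+\delta\,{\rm Unif}(\mathcal X),\qquad\delta=1/(k+1).
$$

For the query $x=\mathbf 1_{S_z}$, let $g_z$ negate the coordinates outside $S_z$. Let $T$ be an equal mixture of the uniform laws on $\{I,g_z\}$ and on $\{I,-I\}$. Under $p_0$, these two components give $h=\theta_0+\theta^\top(\cdot)$ the augmented means
$$
\alpha=\theta_0+c\sum_{i\in S_z}\theta_i,\qquad\beta=\theta_0.
$$
Since $h(x)=\alpha/c-(1/c-1)\beta$, Cauchy–Schwarz and Jensen give, under $p$,
$$
h(x)^2\le5(\alpha^2+\beta^2)\le\frac{10}{1-\delta}\,\mathbb Eh(\tilde X)^2.
$$
So the $p_0$ component contributes at most $10$ to $L_{\rm qry}$.

For the uniform component, use Haar augmentation. All orbits have equal size and equal $p$-mass, so the augmented law is ${\rm Unif}(\mathcal X)$. The mean leverage under that law is $k+1$, and this component contributes at most $\delta(k+1)=1$. ∎

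### A.4 Proof of Cor. 1: Gap to the shape constraint

We first bound the radius and then apply Thm. 1(A).

The set $\mathcal A_\star$ is a ball in the centered invariant functions, with some center $h_c$ and radius $r_\star$. Its MSW is $4r_\star^2k_{\rm inv}$. Take a centered invariant $u$ of $L_2(X)$-norm $r_\star$. It has the same norm in $L_2(\tilde X)$. The post-DA ball, of radius $\tilde r$, contains $h_c\pm u$. The parallelogram law therefore gives
$$
\tilde r^2\ge\|h_c-\tilde h_{\rm erm}\|^2_{L_2(\tilde X)}+r_\star^2.\tag{3}
$$

**Part (A).** The MSW of the ball is $4\tilde r^2(L-1)\ge4r_\star^2(N-1)$.

**Part (B).** The space
$$
V=\{f\in\mathcal H_b:\mathbb Ef(gX)=0\text{ for all }g\in G\}
$$
is stable. The functional $f\mapsto\mathbb Ef(X)$, together with $N(V)$ suitable point evaluations, meets the definition of $\nu$. Hence $N(V)\ge\nu-1$.

For $f\in V$, independence of $T$ and $X$ gives $\mathbb E[f(\tilde X)\mid T]=0$. The centering and instrument constraints hold at $h_c$, so they hold on the whole line $h_c+\mathbb Rf$. If $\mathbb Ef(\tilde X)^2=1$, then by (3) this line meets the ball in a chord of length at least $2r_\star$. The interval at $x$ thus has width at least $2r_\star|f(x)|$.

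Maximizing over $f$ and averaging the squares gives an MSW of at least $4r_\star^2L^V\ge4r_\star^2(\nu-1)$.

Finally, if $\nu-1>k_{\rm inv}$, then $\dim V\ge N(V)>k_{\rm inv}$. As $V$ consists of centered functions, it contains a non-invariant $f$ with $\mathbb E[f(\tilde X)\mid T]=0$. So $T$ is not complete. ∎

### A.5 Proof of Lem. 1: Conserved second moments

We average the $L_2(X)$ inner product over a compact group.

The operators $R_gh=h\circ g$ on $\mathcal H_b$ form a bounded group. Their inverses are also bounded, so their closure $K$ is a compact group. Using its Haar probability measure, define
$$
\langle f,f'\rangle=\int_K\mathbb E[(Rf)(X)\,(Rf')(X)]\,dR.
$$
This inner product is $K$-invariant. In the setting of §4.1, Haar measure on $G$ pushes forward to that on $K$, so it is the $L_2$ inner product of the Haar-augmented law.

A stable $W$ is preserved by $K$. For $R\in K$, the family $(Rw_i)$ is another orthonormal basis of $W$, so $\sum_i(Rw_i)^2=\kappa_W$ pointwise. Taking $R=R_g$ shows that $\kappa_W$ is invariant, and hence $\kappa_W(\tilde X)=\kappa_W(X)$. Integrating over $R$ and $X$ gives $\mathbb E\kappa_W(X)=\sum_i\langle w_i,w_i\rangle=\dim W$. ∎

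### A.6 Proof of Lem. 2: Sharp point selection

We (i) reduce to finitely many columns, (ii) pass to the least root of a polynomial, and (iii) bound that root.

**Reduction.** The mean of an integrable finite-dimensional random vector lies in the convex hull of its range. Hence $A=BB^\top$, where $B$ has finitely many columns, each a positive multiple of some $v(x)$.

The case $r=0$ is the inequality $\|A\|\le\operatorname{tr}A$. If $\operatorname{rank}A\le r$, select columns spanning the range of $A$. So assume $1\le r<n=\operatorname{rank}A$. Let $\lambda_1,\dots,\lambda_n$ be the positive eigenvalues of $A$, and put
$$
P(y)=\prod_{i=1}^n(1-\lambda_iy).
$$

**Column selection.** We use the following result (Cai et al., 2024, Thm. 1.3 with Prop. 2.1(iii)).

> For $1\le r<n$, there are $r$ columns of $B$ such that the orthogonal projection $\Pi$ onto the complement of their span satisfies $\|\Pi B\|_{\rm op}^2\le1/y_r$, where $y_r$ is the least root of the derivative $P^{(r)}$.

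For $u$ orthogonal to these columns, $u^\top Au\le\|u\|^2/y_r$. The roots of $P^{(r)}$ are positive by Rolle's theorem. It remains to show that $y_r\ge(r+1)/\operatorname{tr}A$.

**The root bound.** Define
$$
F(z)=\sum_{|I|=r}\ \prod_{i\in I}z_i\prod_{i\notin I}(1-z_i),\qquad\text{so that}\qquad\frac{(-y)^r}{r!}P^{(r)}(y)=F(y\lambda_1,\dots,y\lambda_n).
$$
It suffices to prove that $F>0$ on $\Delta=\{z:z_i>0,\ \sum_iz_i<r+1\}$. Coordinates in $\Delta$ may exceed one, so individual terms of $F$ can be negative.

Fix $0<s<r+1$. Among the minimizers of $F$ on $\{z\ge0:\sum_iz_i=s\}$, choose one with the fewest nonzero coordinates. Suppose two of these, $z_i$ and $z_j$, are unequal. With the others fixed, $F$ has the form
$$
c_0+c_1(z_i+z_j)+c_2z_iz_j.
$$
Stationarity at fixed $z_i+z_j$ gives $c_2(z_j-z_i)=0$, so $c_2=0$. We can then move all of $z_i$ to $z_j$ without changing $F$, which contradicts the choice of minimizer.

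Thus all nonzero coordinates equal $s/l$, where $l$ is their number. If $l<r$, the minimum is zero. Otherwise it equals
$$
\binom lr(s/l)^r(1-s/l)^{l-r}.
$$
This is positive, because either $l=r$ or $l\ge r+1>s$. Hence $F\ge0$ on $\Delta$.

Finally, $F$ is affine in each variable and therefore harmonic. It is positive at points of $\Delta$ whose coordinates are all below one. By the strong minimum principle, it is positive throughout the connected open set $\Delta$. ∎

### A.7 Proof of Lem. 3: Removing unbounded directions

We first inflate a complement of $\mathcal H_b$ uniformly, and then take a limit of orthonormal bases. Write $\|\cdot\|$ for the $L_2(X)$ norm, and fix a decomposition $\mathcal H=\mathcal H_b\oplus C$.

**Uniform inflation.** We claim that for each $j\ge1$, some finitely supported $\mu_j$ satisfies
$$
\int\|c\circ g\|^2\,d\mu_j(g)\ge j\|c\|^2\qquad\text{for all }c\in C.\tag{4}
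$$
This is trivial if $C=0$. Otherwise, let $Q_g\succeq0$ be the matrix of $c\mapsto\|c\circ g\|^2$ in an orthonormal basis of $C$.

If the claim fails, the convex hull of the $Q_g$ misses the open convex set $\{Q\succ jI\}$. Separation gives a nonzero symmetric $Z$ with $\operatorname{tr}(ZQ_g)\le\operatorname{tr}(ZQ)$ for all $g$ and all $Q\succ jI$. The right side is bounded below in $Q$, so $Z\succeq0$. The left side is bounded above in $g$.

An eigenvector $c$ of $Z$ with positive eigenvalue therefore has $\sup_g\|c\circ g\|<\infty$. This puts $c$ in $C\cap\mathcal H_b=\{0\}$, a contradiction.

**The limit.** The squared norm under $T_j$ is
$$
\|f\|_j^2=(1-t)\,\mathbb Ef(TX)^2+t\int\|f\circ g\|^2\,d\mu_j(g).
$$
Let $f_{0j},\dots,f_{kj}$ be an orthonormal basis for it. The first term bounds these functions uniformly in $j$. Pass to a subsequence along which $f_{ij}\to f_i$ for every $i$.

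Write $f_{ij}=b_{ij}+c_{ij}$ with $b_{ij}\in\mathcal H_b$ and $c_{ij}\in C$. The $b_{ij}$ are bounded, so $\|b_{ij}\circ g\|\le\beta$ for some $\beta$ independent of $i,j,g$. By (4) and the triangle inequality,
$$
\sqrt j\,\|c_{ij}\|\le t^{-1/2}+\beta.
$$
Hence each $f_i$ lies in $\mathcal H_b$.

For a unit vector $u$, the function $h=\sum_iu_if_i\in\mathcal H_b$ satisfies $(1-t)\,\mathbb Eh(TX)^2\le1$, by passing to the limit. Maximizing $h(x)^2$ over $u$ gives $\sum_if_i(x)^2\le\ell_T^{\mathcal H_b}(x)/(1-t)$. Along the subsequence,
$$
L(p,T_j)=\sum_i\|f_{ij}\|^2\longrightarrow\sum_i\|f_i\|^2\le\frac{L^{\mathcal H_b}(p,T)}{1-t}.\qquad∎
$$
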